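# How far from nested? Sharp bounds on the reversals of optimal fair classifiers within the unawareness framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** As false positives become more costly, one expects an optimal classifier only to turn acceptances into rejections. Divol and Gaucher showed that this property, called nestedness, can fail under demographic parity when the sensitive attribute cannot be used. They also showed that it holds exactly when the optimal fair classifiers are thresholds of the optimal fair regression function. We determine how badly it can fail. Let $N$ be the number of times a candidate passes from rejected to accepted as the cost increases. Suppose that the Bayes score has a density bounded by $M$ given the posterior group probabilities. Then the largest possible value of $\mathbb P(N\ge r)$ is of order $\min(1,M^{1/3}/r)$ for two groups, and $\min(1,M^{1/2}/r)$ for three or more. Under non-atomicity alone, $N$ can be infinite for almost every candidate, even when the features nearly determine the sensitive attribute.

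## 1 Introduction

### 1.1 Motivation

A score is useful because it serves every level of selectivity: a recruiter who becomes more demanding raises the cutoff, and nobody who was rejected gets in. Demographic parity is compatible with this picture when the sensitive attribute may be used [GSC23]. When it may not, Divol and Gaucher [DG24] found an example in which some candidates are rejected at one level and accepted at a stricter one.

Their example leaves room for a weaker positive result. If every candidate were readmitted at most a bounded number of times, a bounded number of scores would still describe all optimal fair classifiers. We show that there is no such result under their assumption, and we find the exact order of what can be obtained under a density bound.

### 1.2 Problem statement

We consider a feature $X$ with law $\mu$, a group $S\in\{1,\dots,K\}$ with $p_s=\mathbb P(S=s)>0$, and a label $Y\in\{0,1\}$. A classifier $g$ is a $\{0,1\}$-valued function of $X$ alone, and it is *fair* if $g(X)$ is independent of $S$. For $y\in[0,1]$, let $g_y^*$ minimize
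$$\mathcal R_y(g)=y\,\mathbb P(Y=0,g(X)=1)+(1-y)\,\mathbb P(Y=1,g(X)=0)$$
among fair classifiers. Set
$$\eta=\mathbb E[Y\mid X],\qquad \Delta=\Big(\frac{\mathbb P(S=s\mid X)}{p_s}-1\Big)_{1\le s\le K-1}.$$
Then $\mathbb E\Delta=0$, and $g$ is fair if and only if $\mathbb E[g\Delta]=0$.

**Assumption 1.** The conditional law of $\eta$ given $\Delta$ is almost surely atomless.

This assumption is in force throughout, and it makes $g_y^*$ almost surely unique (Lemma 1). For $K=2$, our $\Delta$ is proportional to that of [DG24], and our assumption implies their Assumption 1.

**Definition 1 (Reversals).** For a finite set $T\subset[0,1]$, let $N_T(x)$ be the number of consecutive pairs $y<y'$ of $T$ with $g^*_y(x)=0$ and $g^*_{y'}(x)=1$. The *number of reversals* $N(x)$ is the supremum of $N_T(x)$ over finite sets $T$ of rationals.

**Definition 2 (Bounded density).** The class $\mathcal P_K(M)$ consists of the distributions with $K$ groups for which the conditional law of $\eta$ given $\Delta$ has a density bounded by $M$.

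When $S$ is a function of $X$, this is the usual condition that $\eta$ has a bounded density within each group.

**Notation.** We set $\alpha_2=1/3$ and $\alpha_K=1/2$ for $K\ge3$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. We write $|\rho|$ for the mass of a measure and $F_\pm$ for the positive and negative parts of a function.

### 1.3 Related work

**Fair classification and regression.** The form of optimal fair classifiers is described in [MW18, GSC23]. The closest work is [DG24], which treats two groups. In our terms, it proves that all the $g_y^*$ are thresholds of the optimal fair regression function if and only if $N=0$ almost surely (their Proposition 6 and Corollary 1). It also shows that $N=0$ when $S$ is a function of $X$ (Proposition 5), and that a reversal can occur (Example 2).

Later work treats relaxed constraints [GDF+26] and the statistical cost of unawareness [HZ24]. Non-monotonicity in a different parameter, the fairness slack, is studied in [NJ19]. We know of no earlier bounds on the number of reversals.

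**Quantile regression.** The conditions in Lemma 1 below are the first-order conditions for a linear quantile regression [KB78] of $\eta$ on $\Delta$. Reversals are therefore a form of quantile crossing.

**Halving lines.** For two groups, candidates can be viewed as lines in the plane. We borrow several ideas from the study of halving lines, although we use none of its theorems.

- The two potentials of Section 3 are analogues of the counting arguments of Gusfield [Gus79] and Lovász [Lov71].
- The doubling step of Section 4.3, in which a light object is reused by many copies, is inspired by Tóth [Tót01] and Nivasch [Niv08]; see also [KT17]. Those constructions control the number of points or their spread. We must instead control a density, while losing only a bounded factor over the entire recursion.
- The recursion by thin copies in Section 5 is in the spirit of [EW85].

### 1.4 Outline and contribution

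Section 2 collects basic facts. Sections 3 and 4 prove the upper and lower bounds in our main result, in which all constants are independent of $K$, $M$ and $r$.

**Theorem 1 (Informal; see Theorems 3 and 4).** *For $K\ge2$, large $M$, and every integer $r\geq1$,*
$$\sup_{\mathcal P_K(M)}\mathbb E N\asymp M^{\alpha_K},\qquad \sup_{\mathcal P_K(M)}\mathbb P(N\ge r)\asymp\min\Big(1,\frac{M^{\alpha_K}}{r}\Big).$$

Thus a fixed fraction of the population can be readmitted $M^{\alpha_K}$ times. A third group changes the exponent, and further groups do not. Section 5 shows what happens without a density.

**Theorem 2 (Informal; see Theorems 3 and 5).** *If $\eta$ has a conditional density given $\Delta$, then $N$ is almost surely finite. Under Assumption 1 alone, $N$ can be almost surely infinite, even for two groups that are identified from $X$ with arbitrarily small error.*

Corollary 1 translates these results into the number of scores needed to represent the optimal fair classifiers.

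## 2 A short introduction to optimal fair classifiers

### 2.1 The Lagrangian form

The following characterization is standard; for $K=2$, see [DG24, Proposition 2]. We prove the version we need in Appendix A.

**Lemma 1.** *For each $y\in[0,1]$ there is $\kappa\in\mathbb R^{K-1}$ such that $\mathbf 1\{\eta\ge y+\kappa\cdot\Delta\}$ is fair. Every fair classifier of this form is the almost surely unique optimal fair classifier for $\mathcal R_y$. The map $y\mapsto g_y^*$ is continuous in probability.*

In particular, $g_0^*=1$ and $g_1^*=0$ almost surely. By continuity, $N\ge N_T$ almost surely for every finite $T\subset[0,1]$, rational or not. By [DG24, Lemma 4], a two-group problem is therefore nested exactly when $N=0$ almost surely.

### 2.2 Reversals and scores

We say that scores $f_1,\dots,f_n$ *represent the optimal fair classifiers on a set $A$* if there is a Boolean function $\Psi$ such that, for every $y\in(0,1)$,
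$$g_y^*=\Psi\big(\mathbf 1\{f_1\ge y\},\dots,\mathbf 1\{f_n\ge y\}\big)\quad\text{almost surely on }A.$$
The scores need not be fair. The next result is also proved in Appendix A.

**Proposition 1.** *If $n$ scores represent the optimal fair classifiers on $A$, then $N\le n$ almost surely on $A$. Conversely, $2r+1$ scores suffice on $\{N\le r\}$.*

## 3 Upper bounds on the number of reversals

**Theorem 3.** *Suppose that $\eta$ has a conditional density $p(\cdot\mid\Delta)$. For $M>0$, let $A=\{p(\eta\mid\Delta)\le M\}$. Then*
$$\mathbb E[N\mathbf 1_A]\le\tfrac12M^{1/2}\quad\text{for every }K,\qquad \mathbb E[N\mathbf 1_A]\le3M^{1/3}\quad\text{for }K=2.$$
*In particular, $N<\infty$ almost surely.*

*Proof.* Since $N_T$ increases with $T$, it suffices by monotone convergence to bound $\mathbb E[N_T\mathbf 1_A]$ for a finite set $T$ containing $0$ and $1$. Let $y<y'$ be consecutive in $T$, with multipliers $\kappa,\kappa'$ given by Lemma 1. Set
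$$\delta=y'-y,\qquad \xi=g_y^*-g_{y'}^*,\qquad u=\delta+(\kappa'-\kappa)\cdot\Delta,\qquad a=\mathbb E\xi .$$
Over all consecutive pairs, the numbers $\delta$ sum to $1$, and so do the numbers $a$.

**Step 1: any number of groups.** Given $\Delta$, the cutoff on $\eta$ moves by $u$. Hence $\xi u=|\xi||u|$, and $\xi\neq0$ only when $\eta$ lies in an interval of length $|u|$. As $\mathbb E[\xi\Delta]=0$, we obtain
$$\mathbb E\big[|\xi||u|\big]=\delta a,\qquad \mathbb E\big[|\xi|\mathbf 1_A\,\big|\,\Delta\big]\le M|u|.\tag{1}$$
For $t>0$, we have $2\le |u|/(t\delta)+t\delta/|u|$ on $\{\xi\ne0\}$. By (1),
$$2\,\mathbb E[|\xi|\mathbf 1_A]\le a/t+Mt\delta .$$
The variables $|\xi|$ sum to $2N_T+1$. Summing over pairs with $t=M^{-1/2}$ proves the first bound.

**Step 2: a second potential for two groups.** Now $\Delta$ is real. Define $w(0)=0$ and
$$w(d)=\mathbb E\Big[\frac d\Delta\,\mathbf 1\{\Delta/d>1\}\Big]\quad(d\ne0),\qquad b=\mathbb E[\xi\,w(\Delta)].$$
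Since $0\le w\le1$, the numbers $b$ sum to $\mathbb E\,w(\Delta)\le1$. We claim that, for every $t>0$,
$$\mathbb P(\{\xi=-1\}\cap A)\le a/t+b/t+Mt^2\delta.\tag{2}$$

If $\kappa=\kappa'$, then $\xi\ge0$ and (2) is clear. Otherwise $u=\delta(1-\Delta/d_0)$ for some $d_0\ne0$. By the symmetry $\Delta\mapsto-\Delta$, we may take $d_0>0$. Then $\xi\ge0$ on $\{\Delta\le d_0\}$ and $\xi\le0$ on $\{\Delta>d_0\}$.

Put $\bar w(d)=w(d)-d\,w(d_0)/d_0$. Fairness gives $b=\mathbb E[\xi\bar w(\Delta)]$. For $d\le0$, both terms of $\bar w(d)$ are nonnegative. For $0<d\le d_0$, we have $\bar w(d)\ge0$ because $w(d)/d$ is nonincreasing on $(0,\infty)$. For $d>d_0$,
$$-\bar w(d)=\mathbb E\Big[\frac d\Delta\mathbf 1\{d_0<\Delta\le d\}\Big]\ge \mathbb P(d_0<\Delta\le d)=:G(d).$$
It follows that
$$b\ge\mathbb E\big[\mathbf 1\{\xi=-1\}\,G(\Delta)\big].\tag{3}$$

**Step 3: combining the potentials.** By (1), the event $\{\xi=-1,\ |u|>t\delta\}$ has probability at most $a/t$. By (3), the event $\{\xi=-1,\ G(\Delta)>t\}$ has probability at most $b/t$.

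All other reversals lie in $\{\Delta>d_0,\ G(\Delta)\le t,\ |u|\le t\delta\}$. This event depends only on $\Delta$ and has probability at most $t$. On it, the conditional probability of $\{\xi=-1\}\cap A$ is at most $Mt\delta$, by (1). This proves (2).

Summing (2) gives $\mathbb E[N_T\mathbf 1_A]\le2/t+Mt^2$, and we take $t=M^{-1/3}$. Finally, the sets $A$ exhaust the space as $M\to\infty$, so $N$ is almost surely finite. ∎

With Markov's inequality, this gives both upper bounds of Theorem 1.

## 4 Matching lower bounds

**Theorem 4.** *There are absolute constants $c_0,M_0>0$ with the following property. For all $K\ge2$, $M\ge M_0$ and integers $r\ge1$, some distribution in $\mathcal P_K(M)$ satisfies*
$$\mathbb P(N\ge r)\ge c_0\min(1,M^{\alpha_K}/r).$$
*It can be chosen with $p_s=1/K$ and $\mathbb P(S=s\mid X)\ge1/(2K)$ for all $s$.*

Taking $r=\lceil M^{\alpha_K}\rceil$ gives $\mathbb EN\ge c_0M^{\alpha_K}$. To prove the theorem, we choose the decision boundaries first and then build a population for which they are fair.

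### 4.1 Completing a population

Call a continuous function *$r$-oscillating* if it takes nonzero values of alternating signs at $2r+1$ increasing points.

**Lemma 2.** *Let $m\in\{1,2\}$, $K>m$ and $L,M\ge1$. Let $\kappa:[0,1]\to\mathbb R^m$ have $\frac12$-Lipschitz coordinates, with $\kappa(0)=0$. Let $\nu$ be a measure on pairs $(h,d)\in[-3,3]\times[-6,6]^m$ such that:*

1. *$|\nu|\le L$, and $d$ takes finitely many values;*
2. *the conditional law of $h$ given $d$ has a density bounded by $M$;*
3. *each coordinate of $B(y)=\int d\,\mathbf 1\{h\ge y+\kappa(y)\cdot d\}\,\mathrm d\nu$ has total variation at most $L$.*

*Then, for a constant $C_L$ depending only on $L$, some distribution in $\mathcal P_K(C_LM)$ satisfies $p_s=1/K$, $\mathbb P(S=s\mid X)\ge1/(2K)$, and*
$$\mathbb P(N\ge r)\ge C_L^{-1}\,\nu\big\{(h,d):\ y\mapsto h-y-\kappa(y)\cdot d\text{ is $r$-oscillating}\big\}.$$

*Proof.* Each cutoff $y+\kappa(y)\cdot d$ is $7$-Lipschitz in $y$, so each coordinate $B_i$ is $42LM$-Lipschitz. We add candidates with $d=\pm e_i$, where $(e_i)$ is the canonical basis. Their cutoffs $y\pm\kappa_i(y)$ increase with slope at least $1/2$ and stay in $[0,3/2]$.

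First, add on $\{d=\pm e_i\}$ the image of $(B_i')_\pm\,\mathrm dy$ under $y\mapsto y\pm\kappa_i(y)$. This measure has mass at most $L$ and density at most $84LM$. The candidate coming from $y'$ is accepted at $y$ exactly when $y'\ge y$. These candidates therefore add $\int_y^1B_i'$ to $B_i(y)$, which makes $B$ constant.

Next, add candidates with $d=\pm e_i$ and $h$ uniform on $[2,3]$. They are always accepted, and we choose their masses so that $B\equiv0$.

Last, add candidates with $d=\pm e_i$ and $h$ uniform on $[-3,-2]$. They are never accepted. We choose their masses, each at least $1$, so that $d$ has integral zero.

All added masses are bounded in terms of $L$, and the conditional density of $h$ given $d$ is now at most $84LM+1$. Normalize the resulting measure to obtain the law of $X=(h,d)$. Given $X$, draw $Y$ with mean $\eta=(h+3)/6$, and draw $S$ with
$$K\,\mathbb P(S=s\mid X)-1=\begin{cases}d_s/24& s\le m,\\ 0& m<s<K,\\ -(d_1+\dots+d_m)/24& s=K.\end{cases}$$
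Then $p_s=1/K$ and $\Delta=(d/24,0,\dots,0)$.

Since $B\equiv0$, the classifier $\mathbf 1\{h\ge y+\kappa(y)\cdot d\}$ is fair. By Lemma 1, it equals $g^*_{(y+3)/6}$ almost surely. An $r$-oscillating function also alternates in sign at $2r+1$ rational points, which yields $r$ reversals. ∎

### 4.2 Three or more groups

With two coordinates, we can let two types of candidates trade places repeatedly. Let $1\le n\le r$ and $z(y)=\operatorname{dist}(y,\frac1r\mathbb Z)$. Take
$$\kappa(y)=\big(-y/2,\ z(y)/2\big),\qquad d^\pm=(2,\pm2/n).$$
The cutoffs of the two types $d^\pm$ are $\pm z(y)/n$.

Give type $d^+$ density $2n^2$ on $[0,\frac1{2nr}]$, and type $d^-$ density $2n^2$ on $[-\frac1{2nr},0]$. These candidates have total mass $2n/r$, and almost all of them are $r$-oscillating. Add to each type a unit mass, uniform on $[-3,-2]$, so that the conditional densities are at most $2n^2$.

The accepted masses of the two types are $n/r-2nz(y)$ and $2nz(y)$. Hence
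$$B(y)=\big(2n/r,\ 2/r-8z(y)\big).$$
Lemma 2 applies with $L=8$ and gives a distribution in $\mathcal P_K(Cn^2)$ with $\mathbb P(N\ge r)\ge n/(Cr)$. Choose the largest integer $n$ with $Cn^2\le M$, and replace $r$ by $\max(r,n)$. This proves Theorem 4 for $K\ge3$.

### 4.3 Two groups

For two groups, Theorem 3 rules out this many trades. The optimal example uses many scales.

#### 4.3.1 Configurations of lines

Fix integers $k\geq1$ and $r\ge2^k$. A *configuration* consists of:

- a piecewise affine, $1$-Lipschitz function $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$;
- a finite measure $\rho$ on lines $\ell(t)=c+st$, with finitely many slopes $s\in[-1,1]$. For each slope, the intercept $c$ has a density $\rho_s$, which is a step function whose support has Lebesgue measure at most $2^{-k}$.

Lines will be candidates, accepted at $t$ when $\ell(t)\ge\varphi(t)$. The derivative of the accepted mass is the *flux*
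$$F(t)=\sum_s\big(s-\varphi'(t)\big)\,\rho_s\big(\varphi(t)-st\big).$$
We track the quantities
$$q=\rho\{\ell:\ell-\varphi\text{ is $r$-oscillating}\},\qquad D=\sum_s\|\rho_s\|_\infty,$$
$$v=\max(\|F_+\|_1,\|F_-\|_1),\qquad e(\theta)=\big\|(|F|-\theta)_+\big\|_1\quad(\theta\ge0).$$
Since $|F|\le2D$, we have $e(2D)=0$.

To apply Lemma 2, we need $v$ to be bounded. The next lemma essentially halves $v$ and preserves $q$, at the price of a factor $4$ in $D$.

#### 4.3.2 A doubling step

**Lemma 3.** *Let $\gamma\in(0,1)$ and $\Lambda>0$. Given a configuration, put $Q=26|\rho|/\gamma^2$. There is another configuration, marked with tildes, such that*
$$|\tilde\rho|\le|\rho|+\gamma,\qquad \tilde q\ge\big(1-\gamma-3\cdot2^{-k}\gamma^{-2}\big)q,\qquad \tilde D\le\frac{4D}{1-\gamma}+\frac{2\Lambda}\gamma,$$
$$\tilde v\le v/2+e(\Lambda)+Q,\qquad \tilde e(\theta)\le e(\theta)+Q\quad\text{for all }\theta\ge0.$$

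*Proof.* **Step 1: a zigzag of copies.** Let $n\ge\max(2^k,\Lambda/\gamma)$ be an even integer. Let $0=\tau_1<\dots<\tau_n$ have independent increments, uniform on $[1,1+\gamma]$. Set $W=\tau_n+1\in[n,(1+\gamma)n]$ and $\lambda=(1-\gamma)/2$. Define affine maps of the plane by
$$A_i(t,z)=\begin{cases}(\tau_i+t,\ t/2+\lambda z)& i\text{ odd},\\ (\tau_i+1-t,\ t/2+\lambda z)& i\text{ even}.\end{cases}$$
Call *piece $i$* the image of the graph of $\varphi$ under $A_i$.

The function $\psi(t)=t/2+\lambda\varphi(t)$ increases from $0$ to $1/2$, with slope in $[\gamma/2,1]$. Thus odd pieces rise from height $0$ to height $1/2$, and even pieces descend. Joining them by horizontal segments gives the graph of a $1$-Lipschitz function $\Phi$ on $[0,W]$ that vanishes at both ends.

Each $A_i$ sends lines to lines and preserves the relation "above". Let $\rho^i$ be the image of $\rho$. Its slopes lie in $[\gamma/2,1]$ for odd $i$, and in $[-1,-\gamma/2]$ for even $i$. For $i$ of the parity matching the sign of $s$, its densities are $\rho^i_s(c)=\rho_s^\circ(c+s\tau_i)$. Here the functions $\rho^\circ_s$ are deterministic, have supports of measure at most $\lambda2^{-k}$, and satisfy
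$$\sum_s\|\rho_s^\circ\|_1=2|\rho|,\qquad\sum_s\|\rho_s^\circ\|_\infty=2D/\lambda .$$

Put $H=\min(F_+,\Lambda)$. We define the new densities by
$$\tilde\rho_s=\max_i\rho_s^i\quad(s\ne0),\qquad \tilde\rho_0(\psi(t))=H(t)/\psi'(t),$$
with $\tilde\rho_0=0$ outside $[0,1/2]$. The bound on $\tilde D$ follows.

At the point $A_i(t,\varphi(t))$, the measure $\rho^i$ and the horizontal lines together produce the flux
$$(-1)^{i+1}\big(F(t)-H(t)\big).\tag{4}$$
The same horizontal lines thus cancel part of the flux on all $n$ pieces. Let $F^{\rm main}$ equal (4) on the pieces and zero on the horizontal segments. Write the new flux as $F^{\rm main}+F^{\rm err}$.

**Step 2: interactions between copies.** Fix $i$. The densities of the variables $\tau_j-\tau_i$, $j\ne i$, sum to at most $1/\gamma$. Indeed, at a point $x>0$, this sum is at most $1/\gamma$ times the expected number of $j\ge i$ with $\tau_j-\tau_i\in[x-1-\gamma,x-1]$. There is at most one such $j$, since the increments exceed $\gamma$. The case $x<0$ is symmetric.

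Hence, for a function $\chi\ge0$, a deterministic $c$ and $|s|\ge\gamma/2$,
$$\mathbb E\sum_{j\ne i}\chi\big(c+s(\tau_j-\tau_i)\big)\le2\gamma^{-2}\|\chi\|_1.\tag{5}$$
We apply this to lines whose position relative to piece $i$ is fixed, with $c$ the height of the line at $\tau_i$.

We have $0\le\tilde\rho_s-\rho^i_s\le\sum_{j\ne i}\rho_s^j$ for $s\neq0$, and $|s-\Phi'|\le2$. Take $\chi=\rho_s^\circ$ in (5) and sum over $s$. This shows that $\mathbb E|F^{\rm err}|\le8|\rho|\gamma^{-2}$ at the point $A_i(t,\varphi(t))$, for almost every $t$.

Now take $\chi=\mathbf 1\{\rho_s^\circ>0\}$. This shows that a given line of copy $i$ has positive density in some other copy with probability at most $2^{-k}\gamma^{-2}$. Call such a line *shared*.

By Markov's inequality, we can fix the $\tau_i$ so that both of the following hold:

- the integral of $|F^{\rm err}|$ over the pieces is at most $24n|\rho|\gamma^{-2}$;
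- among the $n$ copies of the $r$-oscillating lines, which have total mass $nq$, the shared ones have total mass at most $3nq\,2^{-k}\gamma^{-2}$.

A non-horizontal line meets each of the heights $0$ and $1/2$ once. The integral of $|F^{\rm err}|$ over the horizontal segments is therefore at most $2n|\rho|$. In total, $\int_0^W|F^{\rm err}|\le nQ$.

**Step 3: rescaling.** Divide both coordinates and all masses by $W$. The values of the densities and of the flux are unchanged, and now $\|F^{\rm err}\|_1\le Q$.

Each nonzero slope has support of measure at most $n\lambda2^{-k}/W\le2^{-k}$. The zero slope has support of measure at most $1/(2W)\le2^{-k}$. We thus obtain a configuration, of mass at most $(n|\rho|+\Lambda)/W\le|\rho|+\gamma$.

Copies of $r$-oscillating lines remain $r$-oscillating. Counting only those that are not shared gives
$$\tilde q\ge\frac nW\big(1-3\cdot2^{-k}\gamma^{-2}\big)_+\,q,$$
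which implies the stated bound.

There are as many odd pieces as even ones, so (4) gives
$$\|F_\pm^{\rm main}\|_1\le\tfrac12\|F-H\|_1\le\tfrac12\big(v+e(\Lambda)\big).$$
Since $|F-H|\le|F|$, we also have $\|(|F^{\rm main}|-\theta)_+\|_1\le e(\theta)$. Adding $\|F^{\rm err}\|_1$ proves the last two bounds. ∎

#### 4.3.3 Proof of Theorem 4 for two groups

**Step 1: iteration.** Start with $\varphi(t)=\operatorname{dist}(t,\frac1r\mathbb Z)$ and with horizontal lines of density $2^{k+1}$ on $[0,\frac1{2r}]$. This configuration has mass $q_0=2^k/r\le1$, with $D_0=2^{k+1}$ and $v_0=2^k$.

For $j=0,\dots,k-1$, obtain configuration $j+1$ from configuration $j$ by Lemma 3, using
$$l_j=\min(j,k-j),\qquad\gamma_j=(l_j+2)^{-2},\qquad\Lambda_j=2D_{j-l_j}.$$
The lag $l_j$ postpones the cancellation of each error until it costs little in density.

Each value of $l_j$ occurs at most twice. Hence $\sum_j\gamma_j\le2$, all masses are at most $3$, and $Q_j\le78(l_j+2)^4$. For $k$ large, $3\cdot2^{-k}\gamma_j^{-2}\le\gamma_j$ for all $j$. As $\gamma_j\le1/4$, we get
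$$q_k\ge q_0\prod_j(1-2\gamma_j)\ge\frac{2^k}{Cr}.\tag{6}$$

Next, put $a_j=\max_{i\le j}4^{-i}D_i$. Lemma 3 gives
$$a_{j+1}\le a_j\Big(\frac1{1-\gamma_j}+\frac{4^{-l_j}}{\gamma_j}\Big).$$
The sums $\sum_j\gamma_j$ and $\sum_j4^{-l_j}/\gamma_j$ are bounded independently of $k$, so
$$D_k\le C4^kD_0\le C8^k.\tag{7}$$

Finally, $e_{j-l_j}(\Lambda_j)=0$, and therefore $e_j(\Lambda_j)\le\sum_{i=j-l_j}^{j-1}Q_i$. In this sum, $l_i\le2l_j\le2(k-j)$. Thus $v_{j+1}\le v_j/2+C(k-j)^5$, and
$$v_k\le2^{-k}v_0+C\sum_{i\ge1}2^{-i}i^5\le C.\tag{8}$$

**Step 2: from lines to candidates.** Take configuration $k$, and discard any lines with $|c|>2$, which never meet the graph of $\varphi$. For each slope $s$, add mass $\|\rho_s\|_\infty/D_k$, uniform on $c\in[-3,-2]$. The added lines have total mass at most $1$ and stay below $\varphi$. The conditional density of $c$ given $s$ is now at most $\max(D_k,1)$.

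Set
$$h=\frac c{2-s},\qquad d=\frac6{2-s}\in[2,6],\qquad\kappa(y)=\frac{\varphi(y)-2y}6,$$
and let $\nu$ be the image of the measure $\rho$ weighted by $1/d$. We have
$$h-y-\kappa(y)d=\frac{c+sy-\varphi(y)}{2-s}.$$
Hence $B'=F$, and the $r$-oscillating candidates have $\nu$-mass at least $q_k/6$. The conditional density of $h$ given $d$ is at most $3\max(D_k,1)$.

By (6)–(8), Lemma 2 applies with an absolute constant $L$. It yields a distribution in $\mathcal P_2(C8^k)$ with $\mathbb P(N\ge r)\ge2^k/(Cr)$. Choose the largest $k$ with $C8^k\le M$, and replace $r$ by $\max(r,2^k)$. This completes the proof of Theorem 4. ∎

## 5 Building an example with infinitely many reversals

**Theorem 5.** *For every $\varepsilon\in(0,1/2)$, there is a distribution with two groups of equal size that satisfies Assumption 1 and for which, almost surely,*
$$\max_s\mathbb P(S=s\mid X)\ge1-\varepsilon\qquad\text{and}\qquad N=\infty.$$

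*Proof.* **Step 1: a random line.** Let $\theta=1/100$, $\sigma(-3)=\sigma(1)=-1$ and $\sigma(-1)=\sigma(3)=1$. For a sequence $\omega=(\omega_n)_{n\ge1}$ in $\{-3,-1,1,3\}$, define
$$u_n(\omega)=\sum_{i\le n}\omega_i\theta^i,\qquad \ell_\omega(t)=\sum_{n\ge1}\theta^n\sigma(\omega_n)\big(t-u_n(\omega)\big).$$
Let $u(\omega)=\lim_nu_n(\omega)$ and $z(\omega)=\ell_\omega(u(\omega))$. We have $|u-u_n|\le4\theta^{n+1}$, and $u$ is increasing in the lexicographic order.

If $\omega$ and $\omega'$ first differ at index $n$, then
$$\big|\ell_\omega(u(\omega'))-z(\omega')-\theta^{2n}\sigma(\omega_n)(\omega_n'-\omega_n)\big|\le18\,\theta^{2n+1}.$$
Indeed, the terms of index below $n$ cancel, and the remaining terms of $z(\omega')$ total at most $5\theta^{2n+1}$. The $n$-th term of $\ell_\omega$ is within $4\theta^{2n+1}$ of the main term, and its later terms total at most $9\theta^{2n+1}$. Consequently,
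$$\ell_\omega(u(\omega'))-z(\omega')\ \text{ is nonzero and has the sign of }\ \sigma(\omega_n)(\omega'_n-\omega_n).\tag{9}$$

Draw the digits of $\omega$ independently and uniformly. Call *test points* the countably many points $(u(\omega'),z(\omega'))$ with $\omega'$ eventually equal to $-3$. We need three properties.

(a) *The line $\ell_\omega$ passes above each test point with probability $1/3$, and below it with probability $2/3$.* For each value of $\omega'_n$, exactly one value of $\omega_n$ makes the sign in (9) positive. The probability is thus $\sum_n4^{-n}=1/3$.

(b) *Almost surely, $\ell_\omega$ changes side infinitely often along a sequence of test points with increasing abscissas.* For each $n$ with $\omega_n=\pm1$, take $\omega'=(\omega_1,\dots,\omega_{n-1},-3,-3,\dots)$. These sequences increase lexicographically with $n$. By (9), the line passes above the test point if $\omega_n=1$, and below it if $\omega_n=-1$.

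(c) *Given its slope, the intercept of $\ell_\omega$ is atomless.* Conditioning on the slope amounts to conditioning on $(\sigma(\omega_n))_n$, which leaves two equally likely values for each digit. The map $\omega\mapsto\ell_\omega$ is injective by (9).

**Step 2: the population.** Choose disjoint intervals $J_i=[h_i-\delta_i,h_i+\delta_i]\subset(0,1)$ with $\delta_i>0$, increasing with $i\in\mathbb Z$. A candidate is a pair $X=(i,\omega)$. Its line $t\mapsto a+bt$ is $\ell_\omega$ if $i\ge0$ and $-\ell_\omega$ if $i<0$, so that $|a|,|b|\le1/50$. Set
$$d=\frac{(-1)^i}{1-\varepsilon b},\qquad\eta=h_i+\delta_i\varepsilon a|d|\in J_i.$$

Let $w_i=2^{-|i|}$. Define the probability $\mu$ by requiring $|d|\,\mathrm d\mu$ to be proportional to the measure that gives weight $w_i+w_{i+1}$ to $i$ and draws $\omega$ as in Step 1. By telescoping, $\mathbb E\,d=0$.

Given $X$, draw $Y$ with mean $\eta$, and let $\mathbb P(S=1\mid X)=(1+(1-\varepsilon)d)/2$. Then $p_1=1/2$ and $\Delta=(1-\varepsilon)d$, with $1-2\varepsilon\le|\Delta|\le1$. This gives the bound on $\max_s\mathbb P(S=s\mid X)$. Assumption 1 follows from (c).

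**Step 3: the optimal classifiers.** Fix $i$ and a test point $(t,z)$, with $z$ replaced by $-z$ if $i<0$. Let
$$y=h_i+\delta_it,\qquad\kappa=(-1)^i\delta_i(\varepsilon z-t),\qquad g=\mathbf 1\{\eta\ge y+\kappa d\}.$$
Since $|t|,|z|\le1/25$ and $|d|\le2$, every cutoff $y+\kappa d$ lies in $J_i$. So $g$ accepts all candidates of index greater than $i$ and rejects all those of smaller index. For a candidate of index $i$,
$$\eta-y-\kappa d=\delta_i\varepsilon|d|\,(a+bt-z).\tag{10}$$

By (a), the accepted fraction of index $i$ under $|d|\,\mathrm d\mu$ is $1/3$ if $i\ge0$ and $2/3$ if $i<0$. In both cases it equals $w_{i+1}/(w_i+w_{i+1})$. Therefore $\mathbb E[gd]$ is proportional to
$$(-1)^iw_{i+1}+\sum_{j>i}(-1)^j(w_j+w_{j+1})=0.$$
By Lemma 1, $g=g_y^*$ almost surely. This holds simultaneously for the countably many choices of $i$ and of the test point. Now (b) and (10) give $N=\infty$ almost surely. ∎

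**Corollary 1.** *For every distribution in $\mathcal P_K(M)$ and every $\varepsilon\in(0,1)$, at most $CM^{\alpha_K}/\varepsilon$ scores represent the optimal fair classifiers on a set of probability at least $1-\varepsilon$. For $M\ge M_0$ and $\varepsilon<c_0/2$, some distribution in $\mathcal P_K(M)$ requires at least $M^{\alpha_K}$ scores. Under Assumption 1 alone, it can happen that no finite number of scores suffices on any set of positive probability.*

*Proof.* Combine Proposition 1 with, respectively, Theorem 3 and Markov's inequality, Theorem 4 at $r=\lceil M^{\alpha_K}\rceil$, and Theorem 5. ∎

## 6 Conclusion and future work

The representation of optimal fair classifiers by a single score, established in [DG24] under nestedness, does not extend to any finite number of scores without further assumptions. Under a density bound $M$, the number of scores needed for all but a small fixed fraction of the population is of order $M^{1/3}$ for two groups and $M^{1/2}$ for more.

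These results count decisions, and they give no lower bound on the excess risk of a nested approximation. Moreover, the extremal distributions of Theorem 4 have discontinuous densities and finitely many values of $\Delta$. It would be useful to know which shape constraints keep the number of reversals bounded.

## A Additional proofs

### A.1 Proof of Lemma 1

The convex function $J(\kappa)=\mathbb E(\eta-y-\kappa\cdot\Delta)_+$ depends only on the projection of $\kappa$ onto the span $V$ of the support of $\Delta$. For nonzero $\kappa\in V$, the variable $\kappa\cdot\Delta$ is centered and not almost surely zero. Hence $J$ is coercive on $V$ and has a minimizer.

By Assumption 1, $\mathbb P(\eta=y+\kappa\cdot\Delta)=0$ for every $\kappa$. So $J$ is differentiable, with gradient $-\mathbb E[g^\kappa\Delta]$, where $g^\kappa=\mathbf 1\{\eta\ge y+\kappa\cdot\Delta\}$. At a minimizer, $g^\kappa$ is therefore fair.

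The formula $\mathcal R_y(g)=(1-y)\mathbb EY-\mathbb E[g(\eta-y)]$ extends the risk to $[0,1]$-valued functions $g$. If $g^\kappa$ is fair and $\mathbb E[g\Delta]=0$, then
$$\mathcal R_y(g)-\mathcal R_y(g^\kappa)=\mathbb E\big[\,|g-g^\kappa|\,|\eta-y-\kappa\cdot\Delta|\,\big].$$
This proves optimality and uniqueness, even among $[0,1]$-valued functions.

Finally, let $y_n\to y$. Any weak limit point $g$ of $(g^*_{y_n})$ in $L^2(\mu)$ is $[0,1]$-valued and satisfies $\mathbb E[g\Delta]=0$. Passing to the limit in $\mathcal R_{y_n}(g^*_{y_n})\le\mathcal R_{y_n}(g^*_y)$ shows that $g=g_y^*$. Thus $g^*_{y_n}\to g_y^*$ weakly, and
$$\mathbb E|g^*_{y_n}-g^*_y|=\mathbb E\big[(g^*_{y_n}-g_y^*)(1-2g_y^*)\big]\to0.\qquad∎$$

### A.2 Proof of Proposition 1

For fixed $x$, the function $y\mapsto\Psi(\mathbf 1\{f_1(x)\ge y\},\dots,\mathbf 1\{f_n(x)\ge y\})$ changes value at most $n$ times. For almost every $x\in A$, it agrees with $g_y^*(x)$ at all rational $y\in(0,1)$. The thresholds $0$ and $1$ create no reversal, so $N\le n$ almost surely on $A$.

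Conversely, for almost every $x$ with $N(x)\le r$, the function $y\mapsto g_y^*(x)$ on $\mathbb Q\cap[0,1]$ goes from $1$ to $0$ and changes value $2N(x)+1$ times. For $i\le2r+1$, let $f_i(x)$ be the infimum of the rationals $y\in[0,1]$ such that at least $i$ changes occur on $\mathbb Q\cap[0,y]$. Set $f_i(x)=-1$ if there is no such $y$.

Fix $y\in(0,1)$. By Lemma 1, there are rational sequences tending to $y$ from each side along which the classifiers converge almost surely to $g_y^*$. For almost every $x$ with $N(x)\le r$, the decision therefore equals $g_y^*(x)$ at all rationals near $y$. Hence $g_y^*(x)$ is the parity of the number of changes to the right of $y$, which is $\sum_i\mathbf 1\{f_i(x)\ge y\}$. We take $\Psi$ to be the parity function. ∎
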